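# Slow Teachers and Stable Equilibria in Non-Contrastive Self-Supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Stop gradient (SG) and exponential moving average (EMA) training have the same equilibria. For linear networks, Ponce et al. (2026) described those of full rank, stated that they are in general asymptotically stable, and left convergence open. We study their model for arbitrary invertible covariance and cross-covariance matrices, with no symmetry, isotropy or commutation assumption. Full-rank equilibria exist exactly up to a critical weight decay, given by a semidefinite program. Below it, with a slow teacher, *exactly one* variety of full-rank equilibria is attracting and all the others consist of saddles. We then prove that, with a slow teacher and a smaller weight decay, EMA *converges* exponentially to this variety from the usual random initialization of a wide network. A weight decay warm-up extends convergence to the whole subcritical range. The moving average cannot be dropped: on an open set of data, *every* full-rank equilibrium of SG is a saddle for small weight decay.

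## 1 Introduction

*Non-contrastive self-supervised learning* trains a student, made of an encoder and a predictor, to recover a teacher's code for one view of a sample from another view. The teacher is either the current encoder behind a *stop gradient* (SG), as in SimSiam (Chen & He, 2021), or an *exponential moving average* (EMA) of past encoders, as in BYOL (Grill et al., 2020). Both devices are meant to prevent *collapse*, in which the encoder loses some or all of its rank.

Ponce et al. (2026) showed that neither procedure follows a gradient field in general. In the linear case they reduced the full-rank equilibria to a quadratic matrix equation. Their main dynamical statement, Proposition 4.10, is that the equilibria of both procedures are in general asymptotically stable. They found saddles for scalar inputs and regarded that case as exceptional.

**Problem statement.** We ask three questions about the same model. (a) When do full-rank equilibria exist, and which of them are stable? (b) Does training reach one from an ordinary initialization, and what does it then compute? (c) Can EMA succeed where SG cannot?

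**Main contributions.**

1. We find the exact range of weight decay in which full-rank equilibria exist. One variety of them has a greatest Gram matrix, which solves a convex program (Proposition 3.1).
2. For a slow teacher, this variety is attracting and all other full-rank equilibria are saddles (Theorem 4.3). For almost all data, at least half of the varieties consist of saddles for SG and for every EMA rate. This corrects Proposition 4.10 of Ponce et al. and replaces it by a classification.
3. Our main result passes from local stability to convergence. EMA reaches the greatest variety from an explicit open set of initial conditions, at a rate independent of the width (Theorem 4.4). This set contains the standard random initialization of a wide network with high probability (Corollary 4.5).
4. On an open set of data, SG reaches a full-rank equilibrium only from a null set of initial conditions (Theorem 4.6).

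The proofs are collected in Section 6.

### 1.1 Related work

Tian et al. (2021) introduced the linear dynamics and found stable and unstable branches for isotropic data, with a teacher proportional to the student. Wang et al. (2021) prescribe the predictor as a function of the encoder. Tang et al. (2023) use an optimal predictor and obtain their spectral results for symmetric transitions. Littwin et al. (2024) treat deep linear networks with diagonal covariances.

Two recent papers are closest to ours. Arbel et al. (2026) prove convergence and classify the stable equilibria of an SG flow in function space, with a symmetrized loss and an optimal predictor. The metric and the regularizer there are those of $L^2$, which in the linear case amounts to whitening the inputs. They leave the convergence and stability of EMA to future work. De Melo Costa et al. (2026) include the EMA teacher and analyze the dynamics near the collapsed state. We treat the joint flow of encoder, predictor and teacher, for data that do not split into independent modes.

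Several ideas we use come from elsewhere. Slow targets are known to stabilize temporal difference learning (Zhang et al., 2021; Fellows et al., 2023). The link between greatest solutions, matrix inequalities and stability is classical for Riccati equations and concave operators (Willems, 1971; Damm & Hinrichsen, 2003). Ponce et al. already use the monotone map of Section 3 to prove existence at zero weight decay. Bounding singular values through the imbalance between layers follows Min et al. (2021). Our contraction estimates are forms of the matrix arithmetic-geometric mean inequality (Bhatia & Davis, 1993).

## 2 Problem setting

Let $x,y\in\mathbb R^m$ be the two views, and put
$$\Sigma=\mathbb E[xx^T],\qquad T=\mathbb E[yx^T],\qquad K=T\Sigma^{-1}.$$
*Our only standing assumption on the data is that $\Sigma$ and $T$ are invertible.* The encoder $A$ and teacher $C$ are $n\times m$ matrices with $n\ge m$, and the predictor $B$ is $n\times n$. We write $\|\cdot\|$ for the operator norm, $\langle\cdot,\cdot\rangle$ for the Frobenius product and $\preceq$ for the semidefinite order.

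With weight decay $\lambda>0$ and teacher rate $\gamma>0$, the **EMA flow** is
$$\dot A=-B^TR-\lambda A,\qquad \dot B=-RA^T-\lambda B,\qquad \dot C=\gamma(A-C),\qquad R=BA\Sigma-CT.\tag{1}$$
The **SG flow** consists of the first two equations with $C=A$. The **EMA algorithm** with step $\mu$ takes an Euler step in $A$ and $B$, then sets $C\leftarrow(1-\mu\gamma)C+\mu\gamma A$.

For $\lambda\ge0$, a *root* is a positive definite solution $S$ of
$$(S+\lambda\Sigma^{-1})^2=K^TSK.\tag{2}$$
To a root we attach $P=S^{1/2}$, $X=S+\lambda\Sigma^{-1}$ and $Q=PKX^{-1}$. The matrix $Q$ is orthogonal by (2). Parts (b) and (c) below restate results of Tian et al. (2021) and Ponce et al. (2026).

**Lemma 2.1.** *Both flows have the following properties.*

*(a) Solutions exist for all $t\ge0$.*

*(b) The imbalance $D=AA^T-B^TB$ satisfies $D(t)=e^{-2\lambda t}D(0)$.*

*(c) The equilibria with $\operatorname{rank}A=m$ are the points of the varieties*
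$$\mathcal V(S)=\{(UP,\;UQPU^T,\;UP):\ U\in\mathbb R^{n\times m},\ U^TU=I\},$$
*where $S$ is a root and the last component is omitted for SG. At such a point, $R=-\lambda UQ$.*

Each $\mathcal V(S)$ is a compact manifold of dimension $nm-m(m+1)/2$. For $n\ge2$ its points are not isolated, so none is asymptotically stable on its own. We therefore use the following notions.

**Definition 2.2.** A variety is *attracting* if every solution starting at a small distance $\delta$ from it stays within $O(\delta)$ of it and converges exponentially to one of its points. An equilibrium is a *saddle* if its Jacobian has an eigenvalue with positive real part.

## 3 An optimization perspective

Relaxing the equality in (2) to $\preceq$ gives, by a Schur complement, a constraint that is linear in $(S,\lambda)$:
$$\begin{pmatrix}K^TSK&S+\lambda\Sigma^{-1}\\ S+\lambda\Sigma^{-1}&I\end{pmatrix}\succeq0.\tag{3}$$
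Let $\lambda_\star$ be the supremum of the $\lambda\ge0$ for which (3) has a symmetric solution $S$.

The roots are also the positive definite fixed points of
$$\Phi(S)=(K^TSK)^{1/2}-\lambda\Sigma^{-1}.$$
At a root, the derivative $L_S$ of $\Phi$ acts on symmetric matrices and is determined by
$$X\,L_S(Y)+L_S(Y)\,X=K^TYK.\tag{4}$$
Let $r(S)$ be its spectral radius.

**Proposition 3.1.** *We have $0<\lambda_\star<\infty$, and the following hold.*

*(a) Roots exist if and only if $\lambda\le\lambda_\star$. There is then a greatest root $S_\lambda$ for the order $\preceq$. It is the unique maximizer of $\operatorname{tr}S$ subject to (3).*

*(b) If $0\le\lambda<\lambda_\star$, then $r(S_\lambda)<1$, and $r(S)>1$ for every other root. The root $S_\lambda$ is isolated and depends smoothly on $\lambda$.*

*(c) A root with $S\succ\lambda\Sigma^{-1}$ equals $S_\lambda$. In particular, the root is unique when $\lambda=0$.*

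For $m=1$ one gets $\lambda_\star=T^2/(4\Sigma)$, the scalar threshold of Ponce et al. For larger $m$, they proved existence for sufficiently small $\lambda$.

## 4 A dynamical system perspective

### 4.1 Classifying the full-rank equilibria

For a root $S$, define two operators on $m\times m$ matrices:
$$\mathcal HG=(SG+GS)\Sigma+\lambda(G-G^T),\qquad \mathcal NG=Q^TPGT=XK^{-1}GT.$$

**Lemma 4.1.** *At a point of $\mathcal V(S)$, the spectrum of the Jacobian, with multiplicities, consists of $\dim\mathcal V(S)$ zeros, some negative reals, and the spectrum of*
$$J_\gamma=\begin{pmatrix}-\mathcal H&\mathcal N\\ \gamma I&-\gamma I\end{pmatrix}\ \text{for EMA},\qquad J_{\rm SG}=\mathcal N-\mathcal H\ \text{for SG}.$$

The operator $\mathcal H^{-1}\mathcal N$ is the response of a fully trained student to a displacement of its teacher. It acts on Gram matrices by $L_S$, and it shrinks rotations by a factor of at least two.

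**Lemma 4.2.** *For any root and any $\lambda\ge0$, the eigenvalues of $\mathcal H$ are real and positive. The spectrum of $\mathcal H^{-1}\mathcal N$ consists of that of $L_S$ and of $m(m-1)/2$ numbers of modulus at most $1/2$.*

**Theorem 4.3.** *(a) Let $0<\lambda<\lambda_\star$. There is $\gamma_0>0$, independent of $n$, such that for the EMA flow with $\gamma\le\gamma_0$, the variety $\mathcal V(S_\lambda)$ is attracting and every other full-rank equilibrium is a saddle. For the first assertion, one $\gamma_0$ serves all $\lambda\in(0,\bar\lambda]$, for any $\bar\lambda<\lambda_\star$.*

*(b) Fix $\lambda>0$. For almost every $(\Sigma,T)$, the number of roots is finite and even. At least half of the varieties $\mathcal V(S)$ then consist of saddles, for SG and for EMA with every $\gamma>0$.*

Thus the saddles that Ponce et al. found for $m=1$ occur in every dimension, for almost all data that admit a full-rank equilibrium. Their Proposition 4.10 fails even when it is read modulo rotations.

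### 4.2 Convergence of EMA

The origin is asymptotically stable for every $\lambda>0$, so some condition on the initialization is needed. Ours asks for a large encoder and a comparatively small predictor. It requires no alignment with the data and no balance between layers.

**Theorem 4.4.** *Let $\rho\ge1$. There are $\varepsilon,\kappa>0$, depending only on $\Sigma$, $T$ and $\rho$, with the following property. Suppose that*
$$0<12\lambda\le\gamma\le\varepsilon,$$
*and that for some $\beta\ge1/\varepsilon$,*
$$\beta\le\sigma_{\min}(A(0))\le\|A(0)\|\le\rho\beta,\qquad \|B(0)\|\le\varepsilon\beta,\qquad\|C(0)-A(0)\|\le\varepsilon\beta.\tag{5}$$
*Then the EMA flow satisfies $\sigma_{\min}(A(t))\ge\sigma_{\min}(K)/3$ for all $t\ge0$. It converges to a point $(A_\infty,B_\infty,A_\infty)$ of $\mathcal V(S_\lambda)$, and*
$$\|A(t)-A_\infty\|+\|B(t)-B_\infty\|+\|C(t)-A_\infty\|\le\kappa\beta e^{-\lambda t}.$$

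*Proof sketch.* The product $BA$ follows $CK$ closely because the teacher is slow. The imbalance law then limits the relative speed of $A$ to about half that of $C$, plus a term of order $\lambda$ that decays in time. So the teacher catches up with the encoder. The same law keeps $A$ away from rank deficiency, and Proposition 3.1(c) identifies the limit.

**Corollary 4.5.** *After decreasing $\varepsilon$ if necessary, the following hold.*

*(a) Let $A(0)$ and $B(0)$ have independent centered Gaussian entries of variances $1/m$ and $1/n$, and let $C(0)=A(0)$. If $n\ge n_0(\Sigma,T)$, then (5) holds with $\rho=2$ and $\beta=\frac23\sqrt{n/m}$, with probability at least $1-3e^{-n/72}$.*

*(b) Under the hypotheses of Theorem 4.4, the EMA algorithm converges to a point of $\mathcal V(S_\lambda)$ for every sufficiently small step $\mu$.*

*(c) Let $0<\bar\lambda<\lambda_\star$, let $\gamma$ be small enough, and fix $n$ and $\beta\ge1/\varepsilon$. There is a nondecreasing weight decay schedule, with finitely many values and final value $\bar\lambda$, under which the EMA flow converges to a point of $\mathcal V(S_{\bar\lambda})$ from every initial condition satisfying (5).*

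The threshold in (c) is sharp, since no full-rank equilibrium exists above $\lambda_\star$.

### 4.3 SG vs EMA

**Theorem 4.6.** *For every $m\ge3$, there are a nonempty open set of pairs $(\Sigma,T)$ and a number $\lambda_1>0$ with the following property. For these data, $0<\lambda\le\lambda_1$ and every $n\ge m$, full-rank equilibria exist and all are saddles of the SG flow. The initial conditions from which SG converges to a full-rank equilibrium form a Lebesgue null set.*

*The open set contains the moments of a model $x=z+\xi$, $y=z+\xi'$, where $z,\xi,\xi'$ are independent Gaussian vectors and $\xi,\xi'$ have the same law.*

Theorem 4.4 applies to the same data. For small weight decay and a wide random initialization, EMA therefore converges to a full-rank equilibrium with high probability, while SG does so with probability zero.

## 5 Conclusions

Although EMA is not a gradient flow, its limit in the regimes above solves a convex problem: it maximizes $\operatorname{tr}A^TA$ subject to (3). The slow teacher makes this solution stable for all invertible data, and SG can fail to do so.

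We have not classified the rank-deficient equilibria or treated singular $T$. We also do not know whether the warm-up in Corollary 4.5(c) is necessary.

## References

- M. Arbel, B. Terver, J. Ponce. PEIRA: Learning predictive encoders through inter-view regressor alignment. arXiv:2605.17671, 2026.
- A. Berman, R. Plemmons. *Nonnegative Matrices in the Mathematical Sciences*. SIAM, 1994.
- R. Bhatia. *Matrix Analysis*. Springer, 1997.
- R. Bhatia, C. Davis. More matrix forms of the arithmetic-geometric mean inequality. *SIAM J. Matrix Anal. Appl.*, 1993.
- X. Chen, K. He. Exploring simple Siamese representation learning. CVPR, 2021.
- T. Damm, D. Hinrichsen. Newton's method for concave operators with resolvent positive derivatives in ordered Banach spaces. *Linear Algebra Appl.*, 2003.
- K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces I*, 2001.
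- J. L. De Melo Costa, S. W. Ahn, F. Popineau, A. Rimmel, B.-L. Doan. Drive vs. decay: On the training dynamics of joint-embedding predictive architectures. arXiv:2610.02344, 2026.
- M. Fellows, M. Smith, S. Whiteson. Why target networks stabilise temporal difference methods. ICML, 2023.
- J.-B. Grill et al. Bootstrap your own latent. NeurIPS, 2020.
- J. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. Jordan, B. Recht. First-order methods almost always avoid strict saddle points. *Math. Program.*, 2019.
- E. Littwin et al. How JEPA avoids noisy features. NeurIPS, 2024.
- H. Min, S. Tarmoun, R. Vidal, E. Mallada. On the explicit role of initialization on the convergence and implicit bias of overparametrized linear networks. ICML, 2021.
- J. Ponce, B. Terver, M. Hebert, M. Arbel. Dual perspectives on non-contrastive self-supervised learning. ICLR, 2026. arXiv:2507.01028.
- J. Prüss, G. Simonett, R. Zacher. On convergence of solutions to equilibria for quasilinear parabolic problems. *J. Differential Equations*, 2009.
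- Y. Tang et al. Understanding self-predictive learning for reinforcement learning. ICML, 2023.
- Y. Tian, X. Chen, S. Ganguli. Understanding self-supervised learning dynamics without contrastive pairs. ICML, 2021.
- X. Wang, X. Chen, S. Du, Y. Tian. Towards demystifying representation learning with non-contrastive self-supervision. arXiv:2110.04947, 2021.
- J. C. Willems. Least squares stationary optimal control and the algebraic Riccati equation. *IEEE Trans. Automat. Control*, 1971.
- S. Zhang, H. Yao, S. Whiteson. Breaking the deadly triad with a target network. ICML, 2021.

## 6 Proofs

### Proof of Lemma 2.1

(a) The derivatives of $\frac12\|A\|_F^2$ and $\frac12\|B\|_F^2$ are each at most $-\langle BA,R\rangle\le\frac14\|CT\Sigma^{-1/2}\|_F^2$. The equation for $C$ is linear, so solutions grow at most exponentially.

(b) Equation (1) gives
$$B^T\dot B-\dot AA^T=\lambda D.\tag{6}$$
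Adding the transpose yields $\dot D=-2\lambda D$.

(c) At a full-rank equilibrium, write $C=A=UP$ with $U^TU=I$ and $P=(A^TA)^{1/2}$. From $\dot B=0$ we get $B=ATA^T(A\Sigma A^T+\lambda I)^{-1}$, which has the form $UB_1U^T$. By (b), $D=0$, so $B_1=QP$ for some orthogonal $Q$. Then $R=U(QS\Sigma-PT)$ with $S=P^2$, and $\dot B=0$ becomes $R=-\lambda UQ$. This says $QX=PK$, which implies (2).

Conversely, on $\mathcal V(S)$ we have $R=-\lambda UQ$, and all derivatives in (1) vanish. ∎

### Proof of Proposition 3.1

The square root is operator monotone and operator concave (Bhatia, 1997, Chapter V). Hence $\Phi$ is monotone and concave on the semidefinite cone. Call $Y$ a *subsolution* if $0\preceq Y\preceq\Phi(Y)$. Every root satisfies (3), and every solution of (3) is a subsolution.

A subsolution obeys $\|Y\|\le\|K\|\|Y\|^{1/2}$ and $(K^TYK)^{1/2}\succeq(\lambda/\|\Sigma\|)I$. Therefore
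$$\frac{\lambda^2}{\|\Sigma\|^2\|K\|^2}I\preceq Y\preceq\|K\|^2I.\tag{7}$$
The pairs $(S,\lambda)$ with $\lambda\ge0$ satisfying (3) thus form a compact set. So $\lambda_\star$ is finite and is attained by some $Y_\star$. For small $\delta>0$, the pair $(\delta I,0)$ satisfies (3) strictly. Hence $\lambda_\star$ is bounded away from zero, locally uniformly in the data, and $Y_\star\succ0$.

(a) There is no root for $\lambda>\lambda_\star$. For $\lambda\le\lambda_\star$,
$$\Phi(Y_\star)\succeq Y_\star+(\lambda_\star-\lambda)\Sigma^{-1}.\tag{8}$$
Iterate $\Phi$ from $\|K\|^2I$. By (7) and monotonicity, the iterates dominate every subsolution, including $Y_\star$. They decrease because $\Phi(\|K\|^2I)\preceq\|K\|^2I$. Their limit is a root that dominates every subsolution, which proves (a).

(b) At a root $S$, concavity gives
$$\Phi(Y)\preceq S+L_S(Y-S)\qquad(Y\succeq0).\tag{9}$$
By monotonicity, $L_S$ and its adjoint preserve the semidefinite cone. The Perron–Frobenius theorem for cones (Berman & Plemmons, 1994, Chapter 1) gives a nonzero $\Xi\succeq0$ with $L_S^*\Xi=r(S)\Xi$. Pairing (8) and (9) with $\Xi$ yields
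$$(r(S)-1)\langle\Xi,Y_\star-S\rangle\ge(\lambda_\star-\lambda)\langle\Xi,\Sigma^{-1}\rangle>0.$$
So $r(S)\ne1$ for every root, and $r(S_\lambda)<1$ because $Y_\star\preceq S_\lambda$.

Conversely, suppose $r(S)<1$, for any $\lambda\le\lambda_\star$. Taking $Y=S_\lambda$ in (9) and iterating gives
$$0\preceq S_\lambda-S\preceq L_S^k(S_\lambda-S)\longrightarrow0,$$
so $S=S_\lambda$.

For $\lambda<\lambda_\star$, the implicit function theorem shows that $S_\lambda$ is isolated and lies on a smooth branch of roots. Nearby roots on the branch have $r<1$, so they are the greatest ones.

(c) Equations (2) and (4) give $L_S(S)=X/2$. If $S\succ\lambda\Sigma^{-1}$, then $X/2\prec S$. Pairing with $\Xi$ gives $r(S)<1$, so $S=S_\lambda$. ∎

### Proof of Lemma 4.1

The flows commute with $(A,B,C)\mapsto(OA,OBO^T,OC)$ for orthogonal $O$, so we may take $U=(I,0)^T$. Split the perturbations of $A,B,C$ into blocks $a_i,b_{ij},c_i$ along $\mathbb R^m\oplus\mathbb R^{n-m}$. Put $R_1=(b_{11}P+QPa_1)\Sigma-c_1T$. Since $R=-\lambda UQ$, the linearized equations are $\dot c_i=\gamma(a_i-c_i)$ and
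$$\begin{aligned}
\dot a_1&=-PQ^TR_1+\lambda b_{11}^TQ-\lambda a_1,&\qquad \dot b_{11}&=-R_1P+\lambda Qa_1^T-\lambda b_{11},\\
\dot a_2&=\lambda b_{12}^TQ-\lambda a_2,& \dot b_{12}&=\lambda Qa_2^T-\lambda b_{12},\\
\dot b_{21}&=-b_{21}(P\Sigma P+\lambda I)+c_2TP,& \dot b_{22}&=-\lambda b_{22}.
\end{aligned}$$
This system is block triangular. The combinations $a_2\pm b_{12}^TQ$ contribute the eigenvalues $0$ and $-2\lambda$, each $(n-m)m$ times. The blocks $c_2,b_{21},b_{22}$ contribute negative reals.

For the remaining variables, $M=a_1P-PQ^Tb_{11}$ satisfies $\dot M=-\lambda(M+M^T)$. This quotient system contributes $m(m-1)/2$ zeros and otherwise $-2\lambda$. The zeros counted so far number $\dim\mathcal V(S)$.

On the invariant subspace $M=0$, write $a_1=PG$, $b_{11}=QGP$ and $c_1=PF$. Then $\dot G=-\mathcal HG+\mathcal NF$ and $\dot F=\gamma(G-F)$. For SG, set $c_i=a_i$ throughout and drop the equations for $c_i$. ∎

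### Proof of Lemma 4.2

The operator $\mathcal SG=SG+GS$ is self-adjoint and positive definite, and it commutes with transposition. The form
$$\langle\mathcal SG',\mathcal HG\rangle=\langle\mathcal SG',(\mathcal SG)\Sigma\rangle+\tfrac\lambda2\langle\mathcal S(G'-G'^T),G-G^T\rangle$$
is symmetric and positive definite. Hence $\mathcal H$ has real positive eigenvalues.

Let $\pi(G)=SG+G^TS$, which maps onto the symmetric matrices. Suppose $\mathcal HG=\mathcal NF$. Right multiplication by $\Sigma^{-1}$ gives
$$\pi(G)+(G-G^T)X=Q^TPFK.\tag{10}$$
Multiply on the left by $X$, use $XQ^TP=K^TS$, and add the transpose. The skew-symmetric term cancels, leaving
$$X\pi(G)+\pi(G)X=K^T\pi(F)K.$$
By (4), $\pi\,\mathcal H^{-1}\mathcal N=L_S\,\pi$. It remains to examine the invariant subspace $\ker\pi$, which has dimension $m(m-1)/2$.

There $G^T=-SGS^{-1}$. Substitute $K=P^{-1}QX$ in (10) and set $Y=PGP^{-1}$ to get
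$$P^{-1}YP+PYP^{-1}=Q^T(PFP^{-1})Q.$$
In an eigenbasis of $P$, the left side has entries $(p_j/p_i+p_i/p_j)Y_{ij}$, and each factor is at least $2$. Thus $\|PGP^{-1}\|_F\le\frac12\|PFP^{-1}\|_F$. ∎

### Proof of Theorem 4.3

We use a standard principle (see Prüss et al., 2009), with a proof that also covers discrete time.

**Lemma 6.1.** *Let $\mathcal V$ be a manifold of zeros of a smooth field $v$. Suppose the Jacobian $J$ at $e\in\mathcal V$ has exactly $\dim\mathcal V$ eigenvalues, with multiplicity, outside the open left half-plane. Then solutions starting near $e$ converge to points $z_\infty\in\mathcal V$, with $|z(t)-z_\infty|=O(e^{-ct}\operatorname{dist}(z(0),\mathcal V))$ for some $c>0$.*

*Iterations $z\leftarrow z+\mu v(z)+O(\mu^2|v(z)|)$ also converge to points of $\mathcal V$, from a neighborhood of $e$ that is the same for all small $\mu$.*

*Proof.* The tangent space at $e$ lies in $\ker J$, so it is the whole generalized kernel. Hence $J$ is stable on its range. Choose a Euclidean norm with $\langle Jw,w\rangle\le-2c|w|^2$ on that range.

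If $p\in\mathcal V$ is nearest to $z$, then $v(z)=J(z-p)+o(|z-p|)$ as $z\to e$. Since $z-p$ is normal to $\mathcal V$, we have $|v(z)|\asymp|z-p|$, and the angle between $v(z)$ and the range of $J$ tends to zero. Therefore $\langle v'(z)v(z),v(z)\rangle\le-c|v(z)|^2$ on a ball around $e$.

In this ball, $|v|$ decays at least like $e^{-ct}$ along the flow, and by a factor $1-c\mu/2$ per iteration. Path lengths are thus $O(|v(z(0))|)$. Paths starting close enough to $e$ stay in the ball and converge as claimed. ∎

(a) The characteristic polynomial of $J_\gamma$ is
$$\chi(\zeta)=\det\big((\zeta+\gamma)(\zeta I+\mathcal H)-\gamma\mathcal N\big).$$
As $\gamma\to0$,
$$\chi(\zeta)\to\zeta^{m^2}\det(\zeta I+\mathcal H),\qquad \gamma^{-m^2}\chi(\gamma z)\to\det\big((z+1)\mathcal H-\mathcal N\big).$$
By Hurwitz's theorem, $m^2$ eigenvalues of $J_\gamma$ tend to those of $-\mathcal H$. The other $m^2$ are $\gamma(\omega-1+o(1))$, where $\omega$ runs over the spectrum of $\mathcal H^{-1}\mathcal N$. The argument also applies along convergent sequences of pairs $(S,\lambda)$, so it is uniform on compact families of roots.

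The family $\{(S_\lambda,\lambda):0\le\lambda\le\bar\lambda\}$ is compact. On it, every $|\omega|<1$ by Proposition 3.1 and Lemma 4.2. So $J_\gamma$ is stable for all small $\gamma$. For $\lambda>0$, Lemmas 4.1 and 6.1 show that $\mathcal V(S_\lambda)$ is attracting.

For fixed $\lambda\in(0,\lambda_\star)$, the other roots form a compact set, by (7) and because $S_\lambda$ is isolated. Each has the eigenvalue $\omega=r(S)>1$. Their varieties therefore consist of saddles for all small $\gamma$.

(b) Fix $K$ and let $f(S)=(K^TSK)^{1/2}-S$. Regard $f$ as a map from $\{S\succ0:f(S)\succ0\}$ to the positive definite cone, which is connected. The preimages of $\lambda\Sigma^{-1}$ are the roots. By (7), $f$ is proper and not onto, so its degree is zero.

By Sard's theorem, $\lambda\Sigma^{-1}$ is a regular value for almost every $\Sigma$. There are then finitely many roots, and exactly half have $\det(I-L_S)<0$. By Fubini's theorem and the change of variables $T=K\Sigma$, this holds for almost every $(\Sigma,T)$.

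Lemma 4.2 shows that $\det(\mathcal H-\mathcal N)$ has the sign of $\det(I-L_S)$. The monic characteristic polynomials of $J_{\rm SG}$ and $J_\gamma$ take the values $\det(\mathcal H-\mathcal N)$ and $\gamma^{m^2}\det(\mathcal H-\mathcal N)$ at zero. When these values are negative, both operators have a positive real eigenvalue. ∎

### Proof of Theorem 4.4

**Lemma 6.2.** *Let $S\succeq sI\succ0$ and $N\succeq0$. The unique solution of $NZ+ZS=V$ satisfies $\|Z\|\le\|V\|/s$. The solution of $B^TBZ+ZS=B^TV$ satisfies*
$$\|ZS^{-1/2}\|\le\tfrac12\|VS^{-1}\|.$$

*Proof.* The first claim follows from $Z=\int_0^\infty e^{-tN}Ve^{-tS}\,dt$. For the second, the same formula gives, for unit vectors $u,v$,
$$|u^TZS^{-1/2}v|\le\|VS^{-1}\|\int_0^\infty|Be^{-tB^TB}u|\,|S^{1/2}e^{-tS}v|\,dt.$$
The square of each factor in the integrand has integral at most $1/2$. Apply the Cauchy–Schwarz inequality. ∎

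Below, $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on $\Sigma,T,\rho$. We take $\varepsilon$ small in terms of these constants. Along the trajectory, put
$$S=A^TA,\qquad W=BA,\qquad E=W-CK,\qquad\Delta=A-C,\qquad H=\dot E.$$
Let $s$ be the least eigenvalue of $S$. We have $R=E\Sigma$ and
$$H=\dot W-\gamma\Delta K=-RS-BB^TR-2\lambda W-\gamma\Delta K.\tag{11}$$
We use the scales
$$d=\beta^2e^{-2\lambda t},\qquad\ell=1+d,\qquad\phi=\sqrt{d/\ell}\le\min(1,\beta e^{-\lambda t}),$$
and the error measures
$$\theta=\max_{v\ne0}\frac{|\Delta v|}{|Cv|},\qquad\eta=\frac{\|H\Sigma^{1/2}\|_F}{\ell^2},\qquad h=\ell\eta\ge\eta.$$
Derivatives of $\theta$, $\eta$ and their combinations are upper right derivatives.

**Step 1: consequences of the imbalance law.** By (5) and Lemma 2.1(b),
$$-\varepsilon^2dI\preceq D\preceq\rho^2dI.$$
Also $u^TDu\ge(1-\varepsilon^2)d|u|^2$ on the $m$-dimensional range of $A(0)$. Since $AA^T\succeq D$, the min-max principle gives $s\ge(1-\varepsilon^2)d>0$. With $q=(1-\varepsilon^2)^{-1/2}$, it follows that at all times
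$$W^TW=S^2-A^TDA\preceq S^2+\varepsilon^2dS\preceq q^2S^2,\qquad\text{so}\qquad\|WS^{-1}\|\le q.\tag{12}$$

At time zero, (5) and (11) give $\theta\lesssim\varepsilon$, $\|E\|\lesssim\varepsilon\beta^2$ and $\|H\|\lesssim\varepsilon\beta^4$. In particular $\eta(0)\lesssim\varepsilon$. We work on the maximal initial interval on which
$$\theta\le\tfrac12,\qquad\|E\|\le\tfrac s2,\qquad\eta\le\sqrt\varepsilon.\tag{13}$$
There $\frac12|Cv|\le|Av|\le\frac32|Cv|$ for all $v$. So $C$ stays injective, including at a finite endpoint. We will strictly improve all three bounds.

**Step 2: size of the weights.** For a unit eigenvector $v$ of $S$ with eigenvalue $s$,
$$qs\ge|Wv|\ge|CKv|-\|E\|\ge\tfrac23\sigma_{\min}(K)\sqrt s-\tfrac s2.$$
Hence
$$\sqrt s\ge\sigma_{\min}(K)/3.\tag{14}$$
For a top unit eigenvector $v$, the identity $S^2=W^TW+A^TDA$ gives
$$\|S\|\le|Wv|+\rho\sqrt{d\|S\|}\le2\|K\|\sqrt{\|S\|}+\tfrac12\|S\|+\rho\sqrt{d\|S\|}.$$
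Together with Step 1, these estimates yield
$$s\asymp\|S\|\asymp\ell,\qquad\|A\|+\|B\|+\|C\|\lesssim\sqrt\ell.$$
Read (11) as an equation for $R$. The first part of Lemma 6.2 gives
$$\|R\|\lesssim h+\gamma,\qquad\|E\|/s\lesssim\eta+\gamma.\tag{15}$$

**Step 3: speed of the weights.** Since $\dot W=\gamma\Delta K+H$ and $CK=W-E$, inequality (12) gives
$$\|\dot WS^{-1}\|\le\gamma\theta\|CKS^{-1}\|+\|H\|/s\le\gamma\theta\,(q+\|E\|/s)+O(h).\tag{16}$$
Multiplying (6) on the right by $A$ and using $\dot W=\dot BA+B\dot A$ yields
$$B^TB\dot A+\dot AS=B^T\dot W-\lambda DA.$$
Let $Y$ solve $B^TBY+YS=DA$, and put $\psi=\|YS^{-1/2}\|$. The first part of Lemma 6.2, applied to $YS^{-1/2}$, gives $\psi\le\|D\|/s\lesssim\phi$. The matrix $A-Y$ solves the same equation with right side $2B^TW$. The second part of the lemma and (12) therefore give $\psi\le1+q$.

Applying the second part to $\dot A+\lambda Y$, we obtain the key estimate
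$$\|\dot AS^{-1/2}\|\le\tfrac12\gamma\theta\,(q+\|E\|/s)+\lambda\psi+O(h).\tag{17}$$

On the range of $A$, we bound $\dot B$ through $\dot BAS^{-1/2}=(\dot W-B\dot A)S^{-1/2}$. For a unit vector $u$ orthogonal to that range, $\dot Bu=-\lambda Bu$ and $|Bu|^2=-u^TDu\le d$. Consequently,
$$\|\dot A\|+\|\dot B\|+\|\dot C\|\lesssim\sqrt\ell\,g,\qquad\text{where } g=\gamma\theta+h+\lambda\phi.\tag{18}$$

**Step 4: the student fits the teacher.** Differentiating (11) gives $\dot H=-H\Sigma S-BB^TH\Sigma-Z$, where
$$Z=R\dot S+(\dot BB^T+B\dot B^T)R+2\lambda\dot W+\gamma\dot\Delta K.$$
This matrix has $m$ columns, so (15) and (18) imply $\|Z\|_F\lesssim(h+\gamma)\ell g$. Moreover,
$$\tfrac12\tfrac{\mathrm d}{\mathrm dt}\|H\Sigma^{1/2}\|_F^2=\langle\dot H,H\Sigma\rangle\le-s\|H\Sigma\|_F^2+\|Z\|_F\|H\Sigma\|_F.$$
Using $|\dot\ell|\le2\lambda\ell$, we get
$$\dot\eta\le-s\,\sigma_{\min}(\Sigma)\,\eta+4\lambda\eta+O\big((\eta+\gamma)g\big).$$
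This also holds where $H=0$, since there $\dot H=-Z$.

Because $s\asymp\ell$ and $\eta+\gamma\le2\sqrt\varepsilon$, the first term absorbs $4\lambda\eta$ and the part of the last term that contains $h$. So, for some $c>0$ depending only on $\Sigma,T,\rho$,
$$\dot\eta\le-ch+O\big((\eta+\gamma)(\gamma\theta+\lambda\phi)\big).$$
In particular $\dot\eta\le-c\eta+O(\varepsilon)$, whence $\eta\lesssim\varepsilon$. By (15), $\|E\|/s\lesssim\varepsilon$. This improves the last two bounds in (13), and it gives
$$\dot\eta\le-ch+O(\varepsilon)(\gamma\theta+\lambda\phi).\tag{19}$$

**Step 5: the teacher catches the encoder.** Suppose $\theta>0$. By Danskin's formula for the derivative of a maximum, $\dot\theta$ equals the derivative of $|\Delta v|/|Cv|$ at some maximizing $v$. Normalize $|Cv|=1$ and set $\nu=|Av|\in[\frac12,\frac32]$. From $\dot\Delta=\dot A-\gamma\Delta$ and $\dot C=\gamma\Delta$,
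$$\dot\theta\le|\dot Av|-\gamma\theta-\gamma\theta\langle Cv,\Delta v\rangle=|\dot Av|-\gamma\theta\langle Cv,Av\rangle.$$
Now $2\langle Cv,Av\rangle=\nu^2+1-\theta^2\ge2\nu\sqrt{1-\theta^2}\ge\sqrt3\,\nu$. Hence
$$\dot\theta\le\nu\Big(\|\dot AS^{-1/2}\|-\tfrac{\sqrt3}2\gamma\theta\Big).$$
When $\theta=0$, the same bound holds with $\nu=1$.

Insert (17). Since $q+\|E\|/s=1+O(\varepsilon)$ and $(\sqrt3-1)/2>0.36$,
$$\dot\theta\le\nu(\lambda\psi-0.36\,\gamma\theta)+\kappa_1h,\qquad\kappa_1=O(1).$$
Let $\Psi=\theta+M\eta$ with $M=(\kappa_1+2)/c$. Add $M$ times (19), and use $0.35\,\nu\gamma M\eta\le h$, which holds for small $\varepsilon$. The result is
$$\dot\Psi\le\nu(\lambda\psi'-0.35\,\gamma\Psi)-h,\qquad\psi'=\psi+O(\varepsilon)\phi.\tag{20}$$
Here $\psi'\le2.05$ and $\psi'\lesssim\phi$.

If $\Psi\ge0.49$, the right side of (20) is negative, because $\gamma\ge12\lambda$ and $12\cdot0.35\cdot0.49=2.058$. Since $\Psi(0)\lesssim\varepsilon$, we conclude that $\theta\le\Psi\le0.49$. All three bounds in (13) are now strict, so they hold for all $t\ge0$. So does (14).

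**Step 6: convergence.** Inequality (20) implies
$$\dot\Psi\le-0.175\,\gamma\Psi-h+O(\lambda\beta e^{-\lambda t}).$$
Since $0.175\gamma\ge2\lambda$, Grönwall's inequality gives $\Psi(t)\lesssim\beta e^{-\lambda t}$. Integrating the differential inequality over $[t,\infty)$ then gives $\int_t^\infty g\lesssim\beta e^{-\lambda t}$.

Once $\beta e^{-\lambda t}\le1$, we have $\ell\le2$, and (18) yields convergence at the stated rate. At earlier times the stated bound follows from $\|A\|+\|B\|+\|C\|\lesssim\sqrt\ell\lesssim\beta e^{-\lambda t}$.

The limit is an equilibrium. By (14), its Gram matrix dominates $\sigma_{\min}(K)^2I/9$, which is $\succ\lambda\Sigma^{-1}$ for small $\varepsilon$. Proposition 3.1(c) identifies it as $S_\lambda$. ∎

### Proof of Corollary 4.5

(a) For a standard Gaussian $n\times k$ matrix with $k\le n$, each of the events $\sigma_{\max}>\sqrt n+\sqrt k+u$ and $\sigma_{\min}<\sqrt n-\sqrt k-u$ has probability at most $e^{-u^2/2}$ (Davidson & Szarek, 2001).

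Let $n\ge36m$. Take $u=\sqrt n/6$ for $A(0)$ and $u=\sqrt n$ for $B(0)$. With the stated probability, the singular values of $A(0)$ lie in $[\beta,2\beta]$ and $\|B(0)\|\le3$. Condition (5) follows once $\beta\ge3/\varepsilon$.

(b) Take $\varepsilon\le\min(\lambda_\star/2,\gamma_0)$, with $\gamma_0$ from Theorem 4.3(a) for $\bar\lambda=\lambda_\star/2$. A step of the algorithm has the form required by Lemma 6.1. By compactness, the algorithm converges from a fixed neighborhood of $\mathcal V(S_\lambda)$ for all small $\mu$.

The flow enters this neighborhood in finite time. The iterates approximate the flow uniformly on bounded time intervals as $\mu\to0$, so they enter it too.

(c) Let $\gamma\le\min(\varepsilon,\gamma_0)$, where $\gamma_0$ now corresponds to $\bar\lambda$, and put $\lambda_0=\min(\gamma/12,\bar\lambda)$. Adjoin the equation $\dot\lambda=0$ to (1). The sets $\mathcal V(S_\lambda)\times\{\lambda\}$ form a manifold of equilibria, and Lemma 6.1 applies to it wherever $\lambda\in[\lambda_0,\bar\lambda]$.

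By compactness there are $\delta,\tau>0$, uniform over this interval, with the following property. Any solution starting within $2\delta$ of $\mathcal V(S_\lambda)$ converges to a point of it, and is within $\delta$ of it after time $\tau$.

Subdivide $[\lambda_0,\bar\lambda]$ so that consecutive varieties are within Hausdorff distance $\delta$. Keep $\lambda=\lambda_0$ until Theorem 4.4 guarantees distance at most $\delta$. Then keep each intermediate value for time $\tau$, and the last value forever. ∎

### Proof of Theorem 4.6

**The data.** Let
$$\Sigma'=\begin{pmatrix}125&-10\\-10&4\end{pmatrix},\qquad K'=\begin{pmatrix}5&10\\0&1\end{pmatrix},\qquad S'=\begin{pmatrix}5&10\\10&25\end{pmatrix}.$$
Direct multiplication gives
$$S'^2=K'^TS'K'=\begin{pmatrix}125&300\\300&725\end{pmatrix},\qquad K'\Sigma'=\begin{pmatrix}525&-10\\-10&4\end{pmatrix}.$$
Take $\Sigma=\Sigma'\oplus I$ and $K=\frac1{10}K'\oplus\operatorname{diag}(k_3,\dots,k_m)$, where $k_3=1/5$ and the other $k_i$ are distinct numbers in $(1/2,1)$.

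The eigenvalues of $K$ are distinct and lie in $(0,1)$, and $T=K\Sigma$ is symmetric. So $0\prec T\prec\Sigma$. These are the moments of the stated Gaussian model, with covariance $T$ for $z$ and $\Sigma-T$ for $\xi,\xi'$.

Roots exist for all nearby data and small $\lambda$, because $\lambda_\star$ is locally bounded away from zero. Suppose that no neighborhood and no $\lambda_1$ make all of them saddles. Then there are data $(\Sigma_j,T_j)\to(\Sigma,T)$, positive $\lambda_j\to0$ and roots $S_j$ whose operators $J_j=J_{\rm SG}$ have no eigenvalue with positive real part. Explicitly,
$$J_jG=-(S_jG+GS_j-S_jK_j^{-1}GK_j)\Sigma_j+\lambda_j\mathcal Q_jG,\qquad\mathcal Q_jG=G^T-G+T_j^{-1}GT_j.\tag{21}$$
By (7), we may assume $S_j\to S\succeq0$ with $S^2=K^TSK$. Write $J$ and $\mathcal Q$ for the limits of $J_j$ and $\mathcal Q_j$.

**Case 1: $S$ is invertible.** Proposition 3.1(c) gives $S=\frac1{100}S'\oplus\operatorname{diag}(k_i^2)$. The matrices supported on the entries $(3,1)$ and $(3,2)$ form a $J$-invariant plane. On it, $J$ is right multiplication by
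$$-\frac1{100}(4I+S'-2K')\Sigma'=\frac1{100}\begin{pmatrix}25&30\\-980&-8\end{pmatrix}.$$
The trace is positive. So $J$ has an eigenvalue with positive real part, and so does $J_j$ for large $j$. This is a contradiction.

**Case 2: $N=\ker S$ is nonzero.** The equation $S^2=K^TSK$ shows that $KN=N$. Along $N^\perp\oplus N$, write
$$S=\begin{pmatrix}S_{11}&0\\0&0\end{pmatrix},\qquad K=\begin{pmatrix}K_{11}&0\\K_{21}&K_{22}\end{pmatrix}.$$
Let $\Pi$ be the orthogonal projector onto $N$, and let $\mathcal K=\{G:G=\Pi G\Pi\}$.

We first show that $\ker J=\mathcal K$. Clearly $J$ vanishes on $\mathcal K$. If $JG=0$, the $(2,1)$ block gives $G_{21}=0$. The $(1,2)$ block gives $K_{11}G_{12}=G_{12}K_{22}$, so $G_{12}=0$ because the two spectra are disjoint. The $(1,1)$ block then reads $\mathcal HG_{11}=\mathcal NG_{11}$ for the root $S_{11}$ of the data $(I,K_{11})$ at $\lambda=0$. Proposition 3.1 and Lemma 4.2 give $G_{11}=0$.

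The map $\Lambda G=\Pi G\Sigma^{-1}\Pi$ vanishes on the range of $J$ and is a bijection of $\mathcal K$. So the kernel and range of $J$ meet trivially, and zero is a semisimple eigenvalue. Restrict to $\mathcal K$ the spectral projector of $J_j$ for its eigenvalues near zero. This gives injections $I_j$, tending to the inclusion of $\mathcal K$, and operators $M_j$ on $\mathcal K$ with $J_jI_j=I_jM_j$.

Let $\Pi_j\to\Pi$ be the projector onto the eigenvectors of $S_j$ for its $\dim N$ smallest eigenvalues. By (2) and the min-max principle, each eigenvalue $s$ of $S_j$ satisfies
$$\sigma_{\min}(K_j)\sqrt s\le s+\lambda_j\|\Sigma_j^{-1}\|.$$
Those tending to zero are therefore $O(\lambda_j^2)$, so $\|S_j\Pi_j\|=O(\lambda_j^2)$.

With $\Lambda_jG=\Pi_jG\Sigma_j^{-1}\Pi_j$, equation (21) gives $\Lambda_jJ_j=\lambda_j\Lambda_j\mathcal Q_j+O(\lambda_j^2)$. Composing with $I_j$ and letting $j\to\infty$, we find
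$$M_j/\lambda_j\longrightarrow(\Lambda|_{\mathcal K})^{-1}\Lambda\mathcal Q|_{\mathcal K}.$$
This limit fixes $\Pi$. Indeed, $\Pi K\Pi=K\Pi$, so
$$\Lambda\mathcal Q\,\Pi=\Pi\Sigma^{-1}K^{-1}\Pi K\Pi=\Pi\Sigma^{-1}\Pi=\Lambda\Pi.$$
Thus $J_j$ has an eigenvalue $\lambda_j(1+o(1))$, again a contradiction. By Lemma 4.1, all full-rank equilibria are saddles.

**The null set.** For a $C^1$ map with everywhere invertible derivative, consider the fixed points at which the derivative has an eigenvalue of modulus greater than one. The points whose orbits converge to such a fixed point form a null set (Lee et al., 2019). The fixed points need not be isolated. Apply this result to the time-one map of the SG flow, which is defined everywhere by Lemma 2.1(a). ∎
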